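\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Latent Dirichlet Allocation\\ without Linearly Independent Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that recovers the topics of a Latent Dirichlet Allocation model when they are merely pairwise separated in total variation. The topics may be linearly dependent and may far outnumber the words. Consider $k$ topics with constant separation and comparable weights, and a known total Dirichlet concentration $\alpha_0$. If $\alpha_0=O(\log k)$, the algorithm runs in polynomial time on documents of logarithmic length. This threshold is sharp. Above it, both our running time and the number of documents that any method needs, however long the documents are, grow as $(\alpha_0/\log k)^{\Theta(\log k)}$. With no assumption at all on the topics or their weights, the same algorithm learns to generate documents to any accuracy in total variation, in polynomial time for every fixed $\alpha_0$.
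\end{abstract}

\section{Introduction}

A topic model explains a corpus through a few hidden probability distributions over the vocabulary, called \emph{topics}. The best known example is Latent Dirichlet Allocation (LDA) \citep{blei}, where every document blends the topics in random proportions drawn from a Dirichlet distribution. The learner sees only the words. Its task is to find the topics and the Dirichlet parameters or, when they cannot be told apart, to reproduce the distribution of the documents.

In practice LDA is fitted by variational methods or by Gibbs sampling \citep{blei,griffiths}, which come with no general guarantee of efficiency. Algorithms with polynomial guarantees place conditions on the topic matrix. \citet{agm} ask that each topic own an \emph{anchor word}, used by no other topic. Spectral methods \citep{spectrallda,tensor} ask that the topics be linearly independent, and pay a polynomial in the inverse of the least singular value. Both conditions fail when there are more topics than words, or when one topic is a blend of others. Randomly perturbed components allow some linear dependence \citep{bcmv}. General methods for worst-case components work with explicit tensors of order about $\log k$, where $k$ is the number of topics, and so take quasi-polynomial time \citep{mss,dk20}. The assumption-free algorithms of \citet{rss} and \citet{lrss} use documents of length $\Omega(k)$ and exponentially many samples in $k$.

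On the statistical side, linear independence is now known to be unnecessary. \citet{do} obtain identifiability from a correspondence between the moments of LDA and those of mixtures of product distributions, and \citet{geometry} gives recovery rates without anchor words or independence. The computational question has, to our knowledge, stayed open: \emph{can LDA be learned in polynomial time if we only know that the topics differ from each other?} We show that the answer is governed by the sum $\alpha_0$ of the Dirichlet parameters. As in \citet{spectrallda}, the value of $\alpha_0$ is given to the learner. The customary choice $\alpha_i=50/k$ of \citet{griffiths} makes it a constant.

Writing $n$ for the size of the vocabulary, our results are these:
\begin{itemize}
\item Suppose that any two topics are at total variation distance at least $\Delta$, and that every weight $\alpha_i/\alpha_0$ is at least $\omega_{\min}$. We recover all topics and weights to accuracy $\epsilon<\Delta/4$ in time
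$$\poly(n,k,1/\epsilon,1/\omega_{\min})\cdot(2/\Delta)^{O(\alpha_0)},$$
from documents of length $O(\Delta^{-2}\log(k/\epsilon\omega_{\min}))$ (Theorem~\ref{thm:topics}). This is polynomial for constant $\Delta$ and $\alpha_0=O(\log k)$, and also for inverse polynomial $\Delta$ and constant $\alpha_0$.

\item We prove matching lower bounds on the number of documents, valid for documents of any length and for unbounded computation (Corollary~\ref{cor:sharp}). At a fixed small separation and for $\alpha_0\ge C\log k$, the complexity of the problem is $(\alpha_0/\log k)^{\Theta(\log k)}$. Hence polynomial learning is possible exactly when $\alpha_0=O(\log k)$. The factor $\Delta^{-\Theta(\alpha_0)}$ below this threshold and the logarithmic document length are also necessary.

\item For arbitrary topics and weights, we use documents of length $L$ to build a generator of documents of the same length, with total variation error $\epsilon$. The time is $\poly(n,k,L,1/\epsilon)\cdot(2L)^{O(\alpha_0)}$ (Theorem~\ref{thm:docs}).
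\end{itemize}

Section~\ref{sec:single} collects two facts on the single topic model. Section~\ref{sec:lda} shows how to estimate expectations under that model from LDA documents, and Section~\ref{sec:core} presents the algorithm. Section~\ref{sec:rec} derives the recovery guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} lists some remaining questions. Proofs that do not appear in the text are in the appendix.

\section{The Single Topic Model}\label{sec:single}

Let $\mu_1,\dots,\mu_k$ be probability vectors on the vocabulary $[n]$, and let $\omega_1,\dots,\omega_k$ be positive weights with sum one. A single topic document is generated in two steps:
\begin{itemize}
\item an index $I$ is drawn, with $\Pr(I=i)=\omega_i$;
\item all the words are drawn independently from $\mu_I$.
\end{itemize}
The law of a document of $t$ words is therefore
$$S_t=\sum_{i=1}^k\omega_i\,\mu_i^{\otimes t}.$$

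We identify a signed measure $p$ on a finite set with its mass function, and write $\ip{p}{f}=\sum_xp(x)f(x)$ and $\tv(p,q)=\frac12\|p-q\|_1$. The Euclidean norm of a vector is $|v|$, the operator norm of a matrix is $\|H\|$, and logarithms are natural. The topics are \emph{$\Delta$-separated} if $\tv(\mu_i,\mu_j)\ge\Delta$ for all $i\ne j$. The algorithms only need $k$ to be an upper bound on the number of topics. Running times are expected numbers of real arithmetic operations, with symmetric eigendecomposition counted as a polynomial-time step.

\begin{definition}[Queries]
A \emph{query to $S_t$ with tolerance $\tau$} is a function $f:[n]^t\to[-1,1]$. A correct answer is any number within $\tau$ of $\ip{S_t}{f}$.
\end{definition}

Queries to $S_t$ include queries to $S_j$ for $j\le t$, since $f$ may ignore some words. Our first lemma uses the two halves of a document to compress any family of features to $k$ dimensions. It needs no spectral gap and no independence between the topics.

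\begin{lemma}\label{lem:halves}
Let $\psi:[n]^s\to\R^D$ and $v_i=\ip{\mu_i^{\otimes s}}{\psi}$. Then
$$H:=\E_{(x,y)\sim S_{2s}}\big[\psi(x)\psi(y)^\top\big]=\sum_{i=1}^k\omega_iv_iv_i^\top.$$
Let $\hat H$ be symmetric with $\|\hat H-H\|\le\xi$, and let the columns of $U$ be orthonormal eigenvectors for its $\min(k,D)$ largest eigenvalues. Then $|v_i-UU^\top v_i|^2\le2\xi/\omega_i$ for every $i$.
\end{lemma}

The second lemma says that topics can be read off an approximation of $S_L$, by predicting the last word of a document.

\begin{lemma}\label{lem:next}
Let $\hat S$ be a distribution on $[n]^L$ with $\|\hat S-S_L\|_1\le\delta$. Draw the first $L-1$ words from $\hat S$, and let $\hat\mu$ be the conditional law of the last word under $\hat S$. Then $\hat\mu$ can be coupled with an index $I\sim\omega$ so that
$$\E\,\tv(\hat\mu,\mu_I)\le2\delta+\sqrt{\frac{\log k}{2L}}.$$
If the topics are $\Delta$-separated, the same coupling gives $\E\,\tv(\hat\mu,\mu_I)\le2\delta+k\,e^{-(L-1)\Delta^2/2}$.
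\end{lemma}

\section{Latent Dirichlet Allocation}\label{sec:lda}

An LDA model has topics $\mu_1,\dots,\mu_k$ and parameters $\alpha_1,\dots,\alpha_k>0$. To generate a document:
\begin{itemize}
\item proportions $(\pi_1,\dots,\pi_k)$ are drawn from the Dirichlet distribution with parameter $\alpha$;
\item all the words are drawn independently from $\sum_i\pi_i\mu_i$.
\end{itemize}
Let $P_t$ be the law of a document of $t$ words. We observe independent documents from $P_L$, and truncating them gives samples from $P_t$ for every $t\le L$. Put $\alpha_0=\sum_i\alpha_i$ and $\omega_i=\alpha_i/\alpha_0$. From now on $S_t$ is the single topic model with these topics and weights.

Our costs will depend on $\alpha_0$ through
$$B=\sum_{j=0}^Lm_j=\prod_{j=1}^L\Big(1+\frac{\alpha_0}{j}\Big),\qquad\text{where}\quad m_j=\frac{\alpha_0(\alpha_0+1)\cdots(\alpha_0+j-1)}{j!}.$$
The product formula gives $1+\alpha_0\le B\le(eL)^{\alpha_0}$. Also $B\le z^{-L}\sum_{j\ge0}m_jz^j=z^{-L}(1-z)^{-\alpha_0}$ for $0<z<1$. Taking $z=L/(L+\alpha_0)$ yields
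\begin{equation}\label{eq:B}
B\le(1+\alpha_0/L)^L\,(1+L/\alpha_0)^{\alpha_0}.
\end{equation}

A \emph{bag} is a multiset of words. An exchangeable law on $[n]^j$ is determined by the law of its bag, and is recovered by ordering the bag uniformly at random. Fix $t\le L$, and let $\mathcal A_t$ be the space of signed measures on bags of at most $t$ words. Define the product of two point masses as the point mass at the union of the two bags, or as zero if the union has more than $t$ words, and extend bilinearly. Then $\mathcal A_t$ is a commutative algebra whose unit is the empty bag, and $\|uv\|_1\le\|u\|_1\|v\|_1$. We write $[u]_j$ for the part of $u$ on bags of size $j$. Elements with $[u]_0=0$ are nilpotent, so $\exp(u)$ and $\log(1+u)$ are finite sums obeying the usual identities.

An \emph{Ewens partition} of $[j]$ is the partition into cycles of a random permutation, drawn with probability proportional to $\alpha_0^{\#\mathrm{cycles}}$. It is sampled by inserting the elements in turn. Element $i+1$ starts a new block with probability $\alpha_0/(\alpha_0+i)$, and otherwise joins the block of a uniformly chosen earlier element. The exponential formula for permutations says that, if each $u_i$ is supported on bags of size $i$, then
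\begin{equation}\label{eq:ewens}
\Big[\exp\Big(\alpha_0\sum_{i=1}^t\frac{u_i}{i}\Big)\Big]_j=m_j\;\E\prod_{\text{blocks }J}u_{|J|},
\end{equation}
where the expectation is over an Ewens partition of $[j]$. The next lemma is a form of the classical urn scheme of \citet{bm}; see also \citet{do}.

\begin{lemma}\label{lem:exp}
In $\mathcal A_t$ we have $\sum_{j=0}^tm_jP_j=\exp\big(\alpha_0\sum_{j=1}^tS_j/j\big)$.
\end{lemma}

By \eqref{eq:ewens}, an LDA document is thus the union of independent single topic documents, one for each block of an Ewens partition. We need the opposite direction. Taking logarithms expresses $S_t$ through $P_1,\dots,P_t$, but the absolute values of the coefficients add up to an amount exponential in $t$, even for constant $\alpha_0$. We avoid this by first dividing out what has been learned at shorter lengths. A bounded number of terms of the logarithm is then enough.

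\begin{theorem}\label{thm:queries}
Let $t\le L$. Suppose that we can sample from distributions $\hat S_1,\dots,\hat S_{t-1}$ with $\|\hat S_j-S_j\|_1\le\delta$, where $\delta\le1/(4L^2(1+\alpha_0))$. Let $r\ge1$ be an integer and let $(2\alpha_0L\delta)^r\le\tau\le1$. Then any query $f$ to $S_t$ with tolerance $\tau$ can be answered correctly with probability $1-\gamma$, using
$$(2B)^{O(r)}\,\poly\big(L,1/\tau,\log(1/\gamma)\big)$$
LDA documents, calls to the samplers, evaluations of $f$ and further operations.
\end{theorem}

Note that $\tau$ may be any fixed power of $2\alpha_0L\delta$. The answers can therefore be much more accurate than the samplers used to compute them.

\section{The Core Algorithm}\label{sec:core}

The algorithm learns $S_1,S_2,\dots,S_L$ in this order. It has one accuracy parameter
\begin{equation}\label{eq:eta}
\eta\le\big(1000\,nkL(1+\alpha_0)\big)^{-6}.
\end{equation}
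In this section and its proofs, a quantity is \emph{polynomial} if it is at most $\eta^{-C}$ for an absolute constant $C$. A topic is \emph{heavy} if $\omega_i\ge\eta$.

\begin{definition}[Frames]\label{def:frame}
Given a distribution $Q$ on $[n]^h$ and maps $F,\psi:[n]^h\to\R^D$, define the signed measures
$$f_\theta(y)=Q(y)\,\theta^\top F(y)\quad(\theta\in\R^D),\qquad\qquad\Pi p=f_{\ip{p}{\psi}}.$$
A \emph{frame of length $h$} consists of such $Q,F,\psi$, with $D\le k$, and a function $b:[n]^h\to[0,\infty)$, with the following properties.
\begin{enumerate}
\item[(a)] $Q$ is the uniform mixture of polynomially many explicit laws $c^{\otimes h}$, each $c$ having positive entries. The maps $F,\psi,b$ are computable in polynomial time and have known polynomial bounds.
\item[(b)] $|\psi(x)^\top F(y)|\le b(y)$ for all $x,y$, and $\E_Qb\le8k$.
\item[(c)] $\|\Pi\mu_i^{\otimes h}-\mu_i^{\otimes h}\|_1\le\eta$ for every heavy topic.
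\end{enumerate}
\end{definition}

By (b), $|\Pi p|\le\|p\|_1Qb$ pointwise, and so $\|\Pi p\|_1\le8k\|p\|_1$. For $h=0$ the domain is a single point, and $F=\psi=b=1$ is a frame.

To build a frame we first find a rough approximation of each heavy topic. For probability vectors $\mu$ and $c$, with $c$ positive, put
$$Z(\mu,c)=\sum_{w\in[n]}\frac{\mu(w)^3}{c(w)^2},\qquad\qquad\Lambda=n^2+2304\,(9k)^4.$$
Jensen's inequality gives $Z(\mu,c)\ge1$. We call $c$ a \emph{center for $\mu$ at length $h$} if $Z(\mu,c)^h\le\Lambda$. At length one, the uniform distribution is a center for every topic.

\begin{algorithm}[h]
\caption{Learning $S_1,\dots,S_L$ from LDA documents}\label{alg}
\begin{algorithmic}[1]
\REQUIRE documents from $P_L$, and the values $k,\alpha_0,\eta$
\STATE Start from the frame of length $0$
\FOR{$t=1\to L$}
\STATE In this round, answer queries to $S_t$ by Theorem~\ref{thm:queries}, using $\hat S_1,\dots,\hat S_{t-1}$
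\IF{$t=2h$ is even}
\STATE Get a list $\mathcal C$ from the frame of length $h-1$ (Lemma~\ref{lem:centers}); for $h=1$ let $\mathcal C=\{\text{uniform}\}$
\STATE For each $c\in\mathcal C$, compute features $\phi^c$ on $[n]^h$ (Lemma~\ref{lem:features})
\STATE Merge them into $(Q,F)$ as in \eqref{eq:merge}, and compute $\psi$ (Lemma~\ref{lem:proj})
\STATE Apply Lemma~\ref{lem:halves} to $\psi$, obtaining $U$
\STATE Apply Lemma~\ref{lem:proj} to $(Q,U^\top F)$, obtaining the frame of length $h$
\ENDIF
\STATE Build $\hat S_t$ from the frame of length $\lfloor t/2\rfloor$ (Lemma~\ref{lem:sampler})
\ENDFOR
\RETURN $\hat S_1,\dots,\hat S_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Let $\eta$ satisfy \eqref{eq:eta}. For every LDA model, Algorithm~\ref{alg} uses $(B/\eta)^{O(1)}$ documents and time. With probability at least $0.95$ it returns distributions with
$$\|\hat S_t-S_t\|_1\le150k^3\eta\qquad(1\le t\le L).$$
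Each $\hat S_t$ can be sampled, and evaluated up to its normalizing constant, in time $\eta^{-O(1)}$.
\end{theorem}

The proof assembles four subroutines.

\begin{lemma}[Centers]\label{lem:centers}
Let $1\le h<L$. From a frame of length $h$ we can compute, in polynomial time and without queries, a list of $O(Lk^3\log(2kL))$ positive probability vectors. With probability at least $1-1/(100L)$, the list contains a center at length $h+1$ for every heavy topic.
\end{lemma}

\begin{lemma}[Features]\label{lem:features}
Let $c$ be a positive probability vector and let $1/\zeta$ be polynomial. In polynomial time, using queries to $S_{2h}$ with inverse polynomial tolerance, we can construct a map $\phi^c:[n]^h\to\R^{k'}$ with $k'\le k$ that is polynomially bounded and computable in polynomial time. If $c$ is a center at length $h$ for a heavy topic $\mu_i$, then
$$\big\|\mu_i^{\otimes h}-c^{\otimes h}\cdot\theta^\top\phi^c\big\|_1\le\zeta\qquad\text{for some }\theta\text{ with }|\theta|\le\Lambda.$$
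\end{lemma}

\begin{lemma}[Projection]\label{lem:proj}
Let $Q$ be samplable and $F:[n]^h\to\R^D$ computable in polynomial time, with $|F|\le A$. Suppose that $A\ge1$, $0<\lambda\le1$, and that $A$, $D$ and $1/\lambda$ are polynomial. In polynomial time and without queries we can construct polynomially bounded, polynomial-time maps $\psi$ and $b$. With probability at least $1-1/(100L)$ they satisfy $|\psi(x)^\top F(y)|\le b(y)$, $\E_Qb\le8D$, and
\begin{equation}\label{eq:proj}
\|\Pi p-p\|_1\le9D\,\|p-f_\theta\|_1+\lambda|\theta|\qquad\text{for all }p\text{ and }\theta.
\end{equation}
\end{lemma}

\begin{lemma}[Sampler]\label{lem:sampler}
From a frame of length $\lfloor t/2\rfloor$, in polynomial time and using queries to $S_t$ with inverse polynomial tolerance, we can construct $\hat S_t$ with $\|\hat S_t-S_t\|_1\le150k^3\eta$. It can be sampled, and evaluated up to normalization, in polynomial time and without further queries.
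\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We argue by induction on $t$, assuming for now that all queries are answered correctly and all randomized subroutines succeed. By Lemma~\ref{lem:sampler}, it is enough to show that steps 5--9 produce a frame of length $h$.

After step 5, every heavy topic has a center at length $h$ in $\mathcal C$. In step 6 take $\zeta=\eta/(900k^2|\mathcal C|)$. In step 7 set
\begin{equation}\label{eq:merge}
Q=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}c^{\otimes h},\qquad F(x)=\Big(\frac{c^{\otimes h}(x)}{Q(x)}\,\phi^c(x)\Big)_{c\in\mathcal C}\in\R^D.
\end{equation}
Here $D\le k|\mathcal C|$. Since $c^{\otimes h}/Q\le|\mathcal C|$, the map $F$ has a polynomial bound $A\ge1$. Every heavy $\mu_i^{\otimes h}$ is within $\zeta$ of some $f_\theta$ with $|\theta|\le\Lambda$. Apply Lemma~\ref{lem:proj} with $\lambda=\eta/(100k\Lambda)$, and put $v_i=\ip{\mu_i^{\otimes h}}{\psi}$. By \eqref{eq:proj},
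$$\|f_{v_i}-\mu_i^{\otimes h}\|_1\le\frac{2\eta}{100k}\qquad\text{for heavy }i.$$
Let $\Psi\ge1$ be a polynomial bound on $|\psi|$, and hence on every $|v_i|$.

In step 8, estimate the matrix of Lemma~\ref{lem:halves} to an accuracy $\xi$ with $A\sqrt{2\xi/\eta}\le\eta/(100k)$. As $\|f_\theta\|_1\le A|\theta|$, we get
$$\|f_{UU^\top v_i}-\mu_i^{\otimes h}\|_1\le\frac{3\eta}{100k}\qquad\text{for heavy }i.$$
The measure $f_{UU^\top v_i}$ is a combination of the at most $k$ features $U^\top F$, with coefficient vector $U^\top v_i$ of norm at most $\Psi$. Step 9 applies Lemma~\ref{lem:proj} to these features with $\lambda=\eta/(2\Psi)$. This gives properties (a) and (b) of a frame. Property (c) follows from \eqref{eq:proj}, whose right-hand side is at most $0.27\eta+0.5\eta$.

A frame is passed to the next round only through a list of probability vectors, whose size has a bound independent of $h$. So there is one absolute integer constant $C_1$ such that, in every round, the number of queries, their inverse tolerance, and the cost of evaluating them and of running the samplers are at most $\eta^{-C_1}$.

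It remains to answer the queries. By induction, Theorem~\ref{thm:queries} applies with $\delta=150k^3\eta$. Condition \eqref{eq:eta} gives the required bound on $\delta$, and also $2\alpha_0L\delta\le\sqrt\eta$. We may thus take $r=2C_1$, and each query costs $(B/\eta)^{O(1)}$. Choose $\gamma$ so that all answers are correct with probability $0.99$. The at most $3L$ calls to Lemmas~\ref{lem:centers} and~\ref{lem:proj} all succeed with probability at least $0.97$. Finally, abort the run if it exceeds $100$ times the bound on the expected time spent before any failure. By Markov's inequality this costs at most a further $0.01$.
\end{proof}

\begin{remark}[On the growth of the error]
One could try to extend a frame directly, by tensoring it with one more word and projecting. By \eqref{eq:proj}, this may multiply the error by a polynomial factor at each of the $L/2$ extensions. Algorithm~\ref{alg} uses the old frame only to locate centers, whose quality $\Lambda$ depends on neither $h$ nor $\eta$. All the features are then recomputed, so no error is carried from one frame to the next.
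\end{remark}

\begin{remark}[Related techniques]
Lemma~\ref{lem:features} compresses a tensor power one factor at a time. This device is due to \citet{liuli} and \citet{dk25}, who use it for Gaussian mixtures and related models; see also \citet{tuan} for polynomial-time density estimation of Gaussian location mixtures. Lemma~\ref{lem:proj} is a regularized form of the change of density of \citet{lewis}, computed by the iteration of \citet{cohenpeng}. Well-conditioned bases for low-rank sequence distributions are used by \citet{liumoitra}, whose learner has access to conditional samples. Dividing by a known approximation before expanding a series, as in Theorem~\ref{thm:queries}, is the principle of Newton iteration for power series \citep{brentkung}.
\end{remark}

\section{Recovery Guarantees}\label{sec:rec}

We first recover the parameters of a separated model.

\begin{theorem}\label{thm:topics}
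There is an absolute constant $C$ with the following property. Suppose that the topics of an LDA model are $\Delta$-separated and that $\omega_i\ge\omega_{\min}$ for all $i$. Let $0<\epsilon<\Delta/4$ and
$$L=\Big\lceil\frac{C}{\Delta^2}\log\frac{k}{\epsilon\,\omega_{\min}}\Big\rceil.$$
Given $k,\alpha_0,\Delta,\omega_{\min},\epsilon$ and documents of length at least $L$, we can compute one pair $(\hat\mu_i,\hat\omega_i)$ per topic such that, with probability at least $0.9$ and up to relabeling,
$$\tv(\hat\mu_i,\mu_i)\le\epsilon\quad\text{and}\quad|\hat\omega_i-\omega_i|\le\epsilon\qquad\text{for all }i.$$
The number of documents and the time are at most $\poly(n,k,1/\epsilon,1/\omega_{\min})$ times
\begin{equation}\label{eq:cost}
\min\Big\{(2/\Delta)^{O(\alpha_0)},\ (1+\alpha_0/L)^{O(L)}e^{O(L)}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $N=\lceil(\omega_{\min}^{-1}+\epsilon^{-2})\log(200k)\rceil$ and $\delta=\epsilon/(400N)$. Run Algorithm~\ref{alg} with the largest $\eta$ that satisfies \eqref{eq:eta} and $150k^3\eta\le\delta$. Draw $N$ independent copies of the vector $\hat\mu$ of Lemma~\ref{lem:next}. Each needs one sample from $\hat S_L$ and $n$ unnormalized evaluations. Couple them with independent indices $I_1,\dots,I_N$.

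For $C$ large enough, $ke^{-(L-1)\Delta^2/2}\le2\delta$. By Markov's inequality, all $N$ vectors are within $\epsilon$ of their topics, except with probability $4N\delta/\epsilon=0.01$. By the choice of $N$ and Hoeffding's inequality, every index $i$ occurs, with frequency within $\epsilon$ of $\omega_i$, except with probability $0.02$. Since $\epsilon<\Delta/4$, two vectors are then at distance at most $2\epsilon$ exactly when they have the same index. Output one vector from each group, together with the frequency of the group.

The cost is $\poly(n,k,1/\epsilon,1/\omega_{\min})\,B^{O(1)}$. In \eqref{eq:B}, the second factor is at most $e^L$, which gives the second term of \eqref{eq:cost}. For the first term, use $(1+\alpha_0/L)^L\le e^{\alpha_0}$ and
$$(1+L/\alpha_0)^{\alpha_0}\le\Delta^{-2\alpha_0}(1+\Delta^2L/\alpha_0)^{\alpha_0}\le\Delta^{-2\alpha_0}e^{\Delta^2L},$$
and note that $e^{\Delta^2L}=\poly(k,1/\epsilon,1/\omega_{\min})$.
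\end{proof}

Without separation we can still learn the law of the documents.

\begin{theorem}\label{thm:docs}
Consider any LDA model, any $L\ge1$ and any $\epsilon\in(0,1)$. Given $k$, $\alpha_0$ and documents from $P_L$, we can construct with probability at least $0.9$ a sampler whose law $\hat P$ satisfies $\tv(\hat P,P_L)\le\epsilon$. The number of documents, the construction time and the time per generated document are at most $\poly(n,k,L,1/\epsilon)\,B^{O(1)}$, where $B\le(eL)^{\alpha_0}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with the largest $\eta$ that satisfies \eqref{eq:eta} and $150k^3\eta\le\epsilon/L$. To generate a document, draw an Ewens partition of $[L]$, draw an independent sample from $\hat S_{|J|}$ for each block $J$, and order all the words uniformly at random. With $S_{|J|}$ in place of $\hat S_{|J|}$, the output has law $P_L$, by \eqref{eq:ewens} and Lemma~\ref{lem:exp}. There are at most $L$ blocks, and each contributes an error of at most $\epsilon/L$.
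\end{proof}

\begin{remark}[Topics that are not separated]
Theorem~\ref{thm:core} and the first bound of Lemma~\ref{lem:next} hold for every model. At the cost stated in Theorem~\ref{thm:docs}, they give a sampler of topics whose law is within $\sqrt{\log k/(2L)}+\epsilon$ of the true weighted set of topics. The distance here is the Wasserstein distance with ground metric $\tv$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now show that the dependence on $\alpha_0$ in Theorem~\ref{thm:topics} belongs to the problem. We build two sets of topics with the same low-order moments, as is done for Gaussian mixtures and overcomplete independent component analysis by \citet{anderson} and \citet{rv}. We then add one topic for each word. The random proportions of these extra topics act as noise that a longer document does not average out.

\begin{theorem}\label{thm:lower}
Let $d\ge60$ be a multiple of $10$, let $0<a\le1$, and let $\alpha_0\ge8d$. There are two LDA models with $n=2d$ words, $k=2^{d/2}+2d$ topics and total concentration $\alpha_0$ such that:
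\begin{enumerate}
\item[(i)] both are $(a/10)$-separated and have all weights at least $1/(2k)$;
\item[(ii)] some topic of the first is at distance at least $a/10$ from every topic of the second;
\item[(iii)] their document laws $P_L$ and $P'_L$ coincide for $L<d/10$, and for every $L$
$$\tv(P_L,P'_L)\le\frac{5\alpha_0}{d}\Big(\frac{164\,a^2d}{\alpha_0}\Big)^{d/20}.$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Consider the task of Theorem~\ref{thm:topics} for models with at most $k$ topics, with $\omega_{\min}=1/(2k)$ and $\epsilon=\Delta/5$. There is an absolute constant $C$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(a)] Let $\Delta=1/10$ and $\alpha_0\ge C\log k$. Then $(\alpha_0/\log k)^{\Omega(\log k)}$ documents are necessary, and time $\poly(n)\,(\alpha_0/\log k)^{O(\log k)}$ is sufficient. The documents must have length $\Omega(\log k)$.
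\item[(b)] Let $\Delta\le1/C$ and $C\le\alpha_0\le\log k$. Then $\Delta^{-\Omega(\alpha_0)}$ documents are necessary, and time $\poly(n,k)\,\Delta^{-O(\alpha_0)}$ is sufficient.
\end{enumerate}
The lower bounds on the number of documents hold with $n=O(\log k)$ and for documents of any length. In particular, for $\Delta=1/10$ the task can be solved in time $\poly(n,k)$ if and only if $\alpha_0=O(\log k)$.
\end{corollary}

\begin{proof}
The upper bounds come from \eqref{eq:cost}. For the lower bounds take $a=10\Delta$ in Theorem~\ref{thm:lower}. By (ii), a successful learner tells the two models apart with probability $0.9$. Hence it needs at least $0.8/\tv(P_L,P'_L)$ documents, and it needs $L\ge d/10$.

For (a), let $d=\Theta(\log k)$ be the largest multiple of $10$ with $2^{d/2}+2d\le k$, and put $x=\alpha_0/d$. For $x\ge164^2$ and $d\ge160$, the bound in (iii) is at most $5x^{1-d/40}\le x^{-d/80}$.

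For (b), let $d$ be the largest multiple of $10$ not exceeding $\alpha_0/8$. For large $C$ we have $8\le\alpha_0/d\le9$, and the models have at most $k$ topics. The bound in (iii) is then at most $45\,(2050\Delta^2)^{d/20}\le\Delta^{d/40}$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Pairwise separation can replace anchor words and linear independence in the polynomial-time learning of LDA, and it can do so exactly when the total concentration is $O(\log k)$. For constant concentration, the law of the documents can be learned with no condition on the topics.

Several questions remain. The algorithm needs the value of $\alpha_0$, and the degree of its polynomial is large. Theorem~\ref{thm:docs} returns a generator, which is not an LDA model and does not evaluate likelihoods. Finally, our lower bounds concern the recovery of the topics. We do not know whether the law of the documents can be learned in time polynomial in $\alpha_0$ as well.

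\appendix
\section*{Appendix}

\section{Proofs for Section 2}

\subsection{Proof of Lemma~\ref{lem:halves}}
Given $I=i$, the two halves are independent with law $\mu_i^{\otimes s}$, which gives the formula for $H$. If $D\le k$ there is nothing more to prove. Otherwise, since $H$ has rank at most $k$, Weyl's inequality bounds the $(k+1)$-th eigenvalue of $\hat H$ by $\xi$. For every unit vector $u$ orthogonal to the columns of $U$,
$$\omega_i(u^\top v_i)^2\le u^\top Hu\le u^\top\hat Hu+\xi\le2\xi.$$
Take $u$ in the direction of $v_i-UU^\top v_i$. \qed

\subsection{Proof of Lemma~\ref{lem:next}}
For $x\in[n]^{L-1}$, let $S(x)$ and $\hat S(x)$ be its probabilities as a prefix under $S_L$ and $\hat S$. Let $c_x$ and $\hat c_x$ be the two conditional laws of the last word, chosen arbitrarily where undefined. Then
$$\sum_xS(x)\|c_x-\hat c_x\|_1\le\sum_x\|S(x)c_x-\hat S(x)\hat c_x\|_1+\sum_x|S(x)-\hat S(x)|\le2\delta.$$
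Draw $(I,x)$ from the single topic model. Couple $x$ with the prefix drawn from $\hat S$ so that they differ with probability at most $\delta/2$. This gives
$$\E\,\tv(\hat\mu,\mu_I)\le2\delta+\E\,\tv(c_x,\mu_I).$$

The expectation of $\mathrm{KL}(\mu_I\|c_x)$ is the mutual information between $I$ and the $L$-th word, given the earlier words. For the $t$-th word this information equals $\mathsf H(x_t\mid x_{<t})-\mathsf H(x_1\mid I)$, where $\mathsf H$ denotes entropy. It is nonincreasing in $t$ by exchangeability, and its sum over $t\le L$ is at most $\log k$. So the last term is at most $\log k/L$. Pinsker's and Jensen's inequalities give the first bound.

For the second, write $p_i(x)=\omega_i\mu_i^{\otimes(L-1)}(x)$, so that $c_x=\sum_jp_j(x)\mu_j/S(x)$. As $S(x)\ge\sqrt{p_i(x)p_j(x)}$,
$$\E\,\tv(c_x,\mu_I)\le\sum_{i\ne j}\sum_x\frac{p_i(x)p_j(x)}{S(x)}\le\sum_{i\ne j}\sqrt{\omega_i\omega_j}\Big(\sum_w\sqrt{\mu_i(w)\mu_j(w)}\Big)^{L-1}.$$
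The inner sum is at most $\sqrt{1-\tv(\mu_i,\mu_j)^2}\le e^{-\Delta^2/2}$, and $\sum_{i,j}\sqrt{\omega_i\omega_j}\le k$. \qed

\section{Proofs for Section 3}

\subsection{Proof of Lemma~\ref{lem:exp}}
Let $g_i\sim\mathrm{Gamma}(\alpha_i,1)$ be independent, with sum $g$. The vector $(g_i/g)_i$ is Dirichlet with parameter $\alpha$ and is independent of $g$, and $\E g^j=j!\,m_j$. View each $\mu_i$ as a measure on bags of one word. In $\mathcal A_t$ we have $\E(\sum_ig_i\mu_i)^j=j!\,m_jP_j$, and so
$$\sum_jm_jP_j=\E\exp\Big(\sum_ig_i\mu_i\Big)=\prod_i(1-\mu_i)^{-\alpha_i}=\exp\Big(\sum_{j\ge1}\frac1j\sum_i\alpha_i\mu_i^j\Big).$$
Finally, $\sum_i\alpha_i\mu_i^j=\alpha_0S_j$. \qed

\subsection{Proof of Theorem~\ref{thm:queries}}
An Ewens partition of $[t]$ has more than one block with probability at most $\alpha_0t$, so $\|P_t-S_t\|_1\le2\alpha_0t$. If $\alpha_0\le\tau/(4t)$, we answer the query by averaging $f$ over LDA documents. Assume from now on that $t/\alpha_0\le4t^2/\tau$.

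\emph{Bias.} Regard each $\hat S_j$ as a law on bags, which does not increase its distance from $S_j$. In $\mathcal A_t$ define
$$X=\Big(\sum_{j=0}^tm_jP_j\Big)\exp\Big(-\alpha_0\sum_{j<t}\frac{\hat S_j}{j}\Big)-1,\qquad E=\alpha_0\sum_{j<t}\frac{S_j-\hat S_j}{j},\qquad Y=\frac{\alpha_0}{t}S_t.$$
By Lemma~\ref{lem:exp}, $1+X=\exp(E+Y)$. Since $[E]_t=0$, it follows that
$$S_t=\frac{t}{\alpha_0}[\log(1+X)]_t=\frac{t}{\alpha_0}\sum_{s\ge1}\frac{(-1)^{s-1}}{s}[X^s]_t.$$
Let $S_t^{(r)}$ be this expression with the sum restricted to $s\le r$. The product of $Y$ with any element supported on nonempty bags is zero. Hence $X=(e^E-1)+Y$, and $X^s=(e^E-1)^s$ for $s\ge2$. Put $\sigma=\alpha_0L\delta\le1/4$. Then $\|E\|_1\le\sigma$ and $\|e^E-1\|_1\le2\sigma$, so
$$\|S_t-S_t^{(r)}\|_1\le\frac{t}{\alpha_0}\sum_{s>r}\frac{(2\sigma)^s}{s}\le\frac{t}{\alpha_0}(2\sigma)^{r+1}\le2L^2\delta\,(2\sigma)^r\le\frac\tau2.$$

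\emph{Sampling.} Say that $u\in\mathcal A_t$ has \emph{weight $W$} if we can generate a random number $\chi\in[-W,W]$ and a random bag $z$ with $\ip{u}{\varphi}=\E[\chi\varphi(z)]$ for every function $\varphi$. Suppose that $u$ and $v$ have weights $W$ and $W'$. Then $u+v$ has weight $W+W'$: choose one of them with probability proportional to its weight, and rescale. Also $uv$ has weight $WW'$: sample both independently, multiply the numbers and unite the bags, returning $\chi=0$ if the union is too large.

The element $\sum_{j\le t}m_jP_j$ has weight $B$, and one sample of it uses one document. Apply \eqref{eq:ewens} with $u_i=-\hat S_i$ for $i<t$ and $u_t=0$. It shows that the size-$j$ part of the exponential in $X$ has weight $m_j$, so this exponential also has weight $B$. Therefore $X$ has weight $2B^2$, and $S_t^{(r)}$ has weight
$$W=\frac{t}{\alpha_0}\,r\,(2B^2)^r\le\frac{4t^2}{\tau}\,r\,(2B^2)^r.$$
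Sample $(\chi,z)$ for $S_t^{(r)}$, with $\chi=0$ unless $z$ has $t$ words, and evaluate $\chi f$ at a uniformly random ordering of $z$. The expectation is within $\tau/2$ of $\ip{S_t}{f}$. By Hoeffding's inequality, an average of $O(W^2\tau^{-2}\log(2/\gamma))$ independent copies is a correct answer with probability $1-\gamma$. \qed

\section{Proofs for Section 4}

\subsection{Proof of Lemma~\ref{lem:centers}}
Let $K=9k$ and $\rho=1/(4L)$, so that $(1-\rho)^L\ge3/4$. Define a distribution on $[n]^h$ by
$$R=\frac{Q\,(1+b)}{\E_Q(1+b)}.$$
For a prefix $x$ of length less than $h$, let $R(\cdot\mid x)$ be the conditional law of the next word, and put $c_x=(1-\rho)R(\cdot\mid x)+\rho/n$.

\emph{The list.} Given any prefix, the conditional law of the remaining words under $Q$ is an explicit mixture of product laws. Since $1+b$ lies between $1$ and a polynomial, rejection sampling lets us sample from $R$, with or without a prescribed prefix, in polynomial time. Draw $\lceil36K^3\log(200kL)\rceil$ sequences from $R$. For each of their prefixes $x$ of length $0,\dots,h-1$, estimate $R(\cdot\mid x)$ by empirical frequencies to within $\rho^2/n$ in every entry. Substituting the estimate in the definition of $c_x$ gives a positive probability vector $\hat c_x\ge(1-\rho)c_x$. With polynomially many samples, all these estimates are accurate except with probability $1/(200L)$. The list consists of the vectors $\hat c_x$.

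\emph{Correctness.} Fix a heavy topic $\mu$, and write $\Pr$ for $\mu^{\otimes h}$. Properties (b) and (c) of the frame give, for every $V\subseteq[n]^h$,
\begin{equation}\label{eq:dom}
\Pr(V)\le\sum_{y\in V}Q(y)b(y)+\eta\le K\,R(V)+\eta.
\end{equation}
For $x\sim\mu^{\otimes h}$ and $0\le s\le h$ define
$$\ell_s=\prod_{j\le s}\frac{\mu(x_j)}{c_{x_{<j}}(x_j)},\qquad M_s=\frac{\ell_s^2}{\prod_{j\le s}Z(\mu,c_{x_{<j}})}.$$
By the definition of $Z$, the process $M_s$ is a martingale with mean one. Moreover $M_s\le\ell_s^2$.

Let $V$ be the event that $\ell_s>3K$ for some $s\le h$, and stop the martingale at the first such $s$. We have $\ell_s\le\frac43\mu^{\otimes s}(x_{\le s})/R(x_{\le s})$. So $V$ is a disjoint union of cylinders, each having $\Pr$-probability at least $2K$ times its $R$-probability. Then \eqref{eq:dom} gives $\Pr(V)\le\Pr(V)/2+\eta$, that is, $\Pr(V)\le2\eta$. One step multiplies $\ell_s$ by at most $n/\rho$, so on $V$ the stopped martingale is at most $(12KnL)^2$.

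Let $G$ be the event that some prefix $x$ of length less than $h$ has $Z(\mu,c_x)^h\le36K^2$. Outside $V$ we have $M_h\le9K^2$. Outside both $V$ and $G$ we have $M_h\le1/4$. Optional stopping gives
$$1\le\tfrac14+9K^2\Pr(G)+2\eta\,(12KnL)^2.$$
The last term is at most $1/4$ by \eqref{eq:eta}, so $\Pr(G)\ge1/(18K^2)$. By \eqref{eq:dom}, $R(G)\ge1/(36K^3)$. Thus, except with probability $1/(200L)$, for every heavy topic one of the drawn sequences lies in its event $G$. For the corresponding prefix, using $h+1\le\min(2h,L)$,
$$Z(\mu,\hat c_x)^{h+1}\le(1-\rho)^{-2L}\,(36K^2)^2\le2304K^4\le\Lambda.$$
So $\hat c_x$ is a center for $\mu$ at length $h+1$. \qed

\subsection{Proof of Lemma~\ref{lem:features}}
Let $T$ and $\xi$ be parameters, and for a vector $v$ write $v^{(T)}=v\,\mathbf 1\{|v|\le T\}$. Let $e_w$ be the standard basis vectors of $\R^n$. Start with $\phi_0=1$, and for $s=1,\dots,h$ define maps on $[n]^s$ by
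$$\tilde\phi_s(x)=\phi_{s-1}(x_{<s})\otimes\frac{e_{x_s}}{\sqrt{c(x_s)}},\qquad\phi_s=U_s^\top\tilde\phi_s.$$
Here $U_s$ is the matrix given by Lemma~\ref{lem:halves} for the bounded map $\tilde\phi_s^{(T)}$, with accuracy $\xi$. We output $\phi^c=\phi_h^{(T)}$. By induction, the at most $kn$ coordinates of $\tilde\phi_s$ are orthonormal in $L^2(c^{\otimes s})$, and so are the at most $k$ coordinates of $\phi_s$. Below, $\E_c$ and $L^2$ norms refer to $c^{\otimes s}$.

Let $c$ be a center at length $h$ for the heavy topic $\mu$, and put $\ell_s=\mu^{\otimes s}/c^{\otimes s}$. For $s\le h$ we have $\E_c\ell_s^3=Z(\mu,c)^s\le\Lambda$. In particular $\|\ell_1\|_2^s=\|\ell_s\|_2\le\Lambda^{1/3}$. Let
$$a_s=\E_c[\ell_s\tilde\phi_s],\qquad v_s=\E_c\big[\ell_s\tilde\phi_s^{(T)}\big].$$
H\"older's inequality and $\E_c|\tilde\phi_s|^2\le kn$ give
$$|a_s-v_s|\le\Lambda^{1/3}\Big(\E_c|\tilde\phi_s|^{3/2}\mathbf 1\{|\tilde\phi_s|>T\}\Big)^{2/3}\le\Big(\frac{\Lambda k^2n^2}{T}\Big)^{1/3}.$$
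By Lemma~\ref{lem:halves}, $v_s$ is within $\sqrt{2\xi/\eta}$ of the column space of $U_s$. This holds whether or not $c$ is a center for the other topics. Hence $a_s$ is within
$$\varepsilon_0=(\Lambda k^2n^2/T)^{1/3}+\sqrt{2\xi/\eta}$$
of that column space.

Let $d_s$ be the $L^2$ distance from $\ell_s$ to the span of the coordinates of $\phi_s$, so that $d_0=0$. The span of the coordinates of $\tilde\phi_s$ is the tensor product of the span for $\phi_{s-1}$ with all of $L^2(c)$. So the orthogonal projection of $\ell_s=\ell_{s-1}\otimes\ell_1$ onto it, which is $a_s^\top\tilde\phi_s$, lies at distance $\|\ell_1\|_2d_{s-1}$ from $\ell_s$. Therefore
$$d_s\le\|\ell_1\|_2\,d_{s-1}+\varepsilon_0,\qquad\text{and so}\qquad d_h\le h\Lambda^{1/3}\varepsilon_0.$$
Take $\theta=\E_c[\ell_h\phi_h]$. Bessel's inequality gives $|\theta|\le\Lambda^{1/3}\le\Lambda$, and
$$\big\|\mu^{\otimes h}-c^{\otimes h}\cdot\theta^\top\phi^c\big\|_1\le d_h+|\theta|\,\E_c|\phi_h|\mathbf 1\{|\phi_h|>T\}\le\Lambda^{1/3}\big(h\varepsilon_0+k/T\big).$$
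This is at most $\zeta$ for suitable polynomial $T$ and $1/\xi$. Each of the $h$ matrices has at most $(kn)^2$ entries, which are expectations of functions bounded by $T^2$. Tolerance $\xi/(knT^2)$ therefore suffices. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}
Put $\kappa=(\lambda/12D)^2$. For a positive definite matrix $M$, let $|v|_M=\sqrt{v^\top Mv}$ and
$$G(M)=\E_Q\Big[\frac{FF^\top}{|F|_M}\Big]+\kappa I,$$
with the convention $0/0=0$. Let $\partial(M,M')$ be the least $s\ge0$ with $e^{-s}M'\preceq M\preceq e^sM'$. This is a metric, and it is unchanged when both matrices are inverted. From the definition of $G$,
$$\partial\big(G(M),G(M')\big)\le\tfrac12\,\partial(M,M').$$

Start from $M_0=I$. Let $\hat G_j$ be $G(M_j)$ with the expectation replaced by an average over fresh samples from $Q$, and set $M_{j+1}=\hat G_j^{-1}$. We always have $I/(4A^2)\preceq M_j\preceq I/\kappa$. Indeed, if this holds for $M_j$, the averaged matrices have norm at most $2A^2$, so $\kappa I\preceq\hat G_j\preceq3A^2I$. By Hoeffding's inequality, polynomially many samples ensure $\|\hat G_j-G(M_j)\|\le\kappa/10$ in all the iterations, with the required probability. Then $\partial(\hat G_j,G(M_j))\le0.1$, and
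$$\partial(M_{j+1},M_{j+2})\le\tfrac12\,\partial(M_j,M_{j+1})+0.2.$$
Since $\partial(M_0,M_1)\le\log(4A^2/\kappa)$, after polynomially many iterations we have $\partial(M_j,M_{j+1})\le\log2$. Write $M=M_j$, $\hat G=\hat G_j$ and $G=G(M)$, so that $M/2\preceq\hat G^{-1}\preceq2M$. Define
$$\psi(x)=\frac{\hat G^{-1}F(x)}{|F(x)|_M},\qquad\qquad b(y)=2\,|F(y)|_M.$$
These satisfy $|\psi|\le\sqrt{2/\kappa}$ and $b\le2A/\sqrt\kappa$. By the Cauchy--Schwarz inequality,
$$|\psi(x)^\top F(y)|\le\frac{|F(x)|_{\hat G^{-1}}\,|F(y)|_{\hat G^{-1}}}{|F(x)|_M}\le b(y).$$
Also
$$\E_Q|F|_M=\operatorname{tr}\big(M(G-\kappa I)\big)\le2\operatorname{tr}(\hat G^{-1}G)\le4D.$$
So $\E_Qb\le8D$, and $\|\Pi p\|_1\le8D\|p\|_1$ for every $p$.

Next, $\ip{f_\theta}{\psi}=\hat G^{-1}(G-\kappa I)\theta=\theta+\hat G^{-1}u$, where $u=(G-\hat G-\kappa I)\theta$ has norm at most $2\kappa|\theta|$. Hence
$$\|\Pi f_\theta-f_\theta\|_1=\E_Q|F^\top\hat G^{-1}u|\le\E_Q|F|_{\hat G^{-1}}\cdot|u|_{\hat G^{-1}}\le4\sqrt2\,D\cdot2\sqrt\kappa\,|\theta|\le\lambda|\theta|.$$
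Inequality \eqref{eq:proj} follows by writing $\Pi p-p=\Pi(p-f_\theta)+(\Pi f_\theta-f_\theta)+(f_\theta-p)$. \qed

\subsection{Proof of Lemma~\ref{lem:sampler}}
We treat $t=2h+1$; for $t=2h$, omit the last word throughout. Let $g=(\Pi\otimes\Pi\otimes\mathrm{Id})S_t$. Explicitly, for $x,y\in[n]^h$ and $w\in[n]$,
$$g(x,y,w)=Q(x)Q(y)\,F(x)^\top\Theta_wF(y),\qquad\Theta_w=\E_{(x',y',w')\sim S_t}\big[\psi(x')\psi(y')^\top\mathbf 1\{w'=w\}\big].$$
The operator $\Pi\otimes\Pi\otimes\mathrm{Id}$ moves $\mu_i^{\otimes t}$ by at most $3\eta$ in $\ell_1$ if topic $i$ is heavy, and by at most $64k^2+1$ otherwise. The topics that are not heavy have total weight at most $k\eta$. So $\|g-S_t\|_1\le68k^3\eta$.

Since $F$ and $\psi$ are polynomially bounded, queries with inverse polynomial tolerance estimate the matrices $\Theta_w$ well enough to give a function $\hat g$ with $\|\hat g-g\|_1\le\eta$. Let $\hat S_t$ be proportional to $\max(\hat g,0)$. Taking the positive part does not increase the distance from $S_t$, and normalizing at most doubles it. Thus $\|\hat S_t-S_t\|_1\le138k^3\eta$.

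The function $\max(\hat g,0)$ has mass at least $1/2$ and is at most a polynomial multiple of $Q\otimes Q\otimes\text{uniform}$. Rejection sampling therefore samples $\hat S_t$ in polynomial time. \qed

\section{Proofs for Section 6}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The models.} Put $r=d/10$. Choose uniformly at random linear subspaces $C_0\subset C'$ of $\mathbb F_2^d$, of dimensions $d/2$ and $d/2+1$. A fixed nonzero vector lies in $C'\cup C_0^\perp$ with probability at most $3\cdot2^{-d/2}$. At most $2^{0.47d}$ vectors have Hamming weight below $r$, and $3\cdot2^{-0.03d}<1$. So we can fix the subspaces in such a way that all nonzero vectors of $C'$ and of $C_0^\perp$ have weight at least $r$. Let $C_1=C'\setminus C_0$, a coset $u+C_0$.

The vocabulary is $[d]\times\{0,1\}$. For $s\in\mathbb F_2^d$ define the topic
$$\mu_s(j,v)=\frac{1-a}{2d}+\frac ad\,\mathbf 1\{v=s_j\}.$$
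Model $i\in\{0,1\}$ contains the topics $\mu_s$ with $s\in C_i$, each with Dirichlet parameter $\alpha_0/(2|C_i|)$. Both models also contain the $2d$ point masses on single words, each with parameter $\beta=\alpha_0/(4d)\ge2$.

The distance $\tv(\mu_s,\mu_{s'})$ is $a/d$ times the Hamming distance between $s$ and $s'$. It is therefore at least $a/10$ for distinct $s,s'\in C'$. A point mass is at distance at least $1-1/d$ from every other topic. This proves (i) and (ii). Any $r-1$ coordinates of a uniform element of $C_i$ are independent and uniform. So the two models have the same $S_t$ for $t<r$, and by Lemma~\ref{lem:exp} the same $P_L$ for $L<r$.

\emph{Reduction to one jump.} Represent the Dirichlet proportions by independent Gamma variables. In model $i$, the words of a document are then drawn from the normalization of $G+Y_i\in\R^{2d}$. Here $G$ has independent $\mathrm{Gamma}(\beta,1)$ entries, and $Y_i=\sum_{s\in C_i}g_s\mu_s$ is independent of $G$. For every $L$,
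$$\tv(P_L,P'_L)\le\tv(G+Y_0,\,G+Y_1).$$

A $\mathrm{Gamma}(\alpha,1)$ variable is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\alpha z^{-1}e^{-z}\,dz$ \citep[Chapter~9]{kingman}. By superposition, $Y_i$ has the law of $\sum_lz_l\mu_{s_l}$. The $z_l$ are the points of a Poisson process with intensity $\frac{\alpha_0}{2}z^{-1}e^{-z}\,dz$, and the labels $s_l$ are independent and uniform on $C_i$.

Let $D(z)$ be the total variation distance between the two laws of $G+z\mu_s$, for $s$ uniform on $C_0$ and for $s$ uniform on $C_1$. Condition on the points $z_l$, and change the law of the labels one at a time. Changing label $l$ costs at most $D(z_l)$. The distance left after the first $m$ changes tends to zero as $m\to\infty$, because $\sum_{l>m}z_l\to0$ and $G$ has a density. Hence
\begin{equation}\label{eq:jumps}
\tv(G+Y_0,\,G+Y_1)\le\E\sum_lD(z_l)=\frac{\alpha_0}{2}\int_0^\infty D(z)\,\frac{e^{-z}}{z}\,dz.
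\end{equation}

\emph{Bounding $D(z)$.} For fixed $s$, the law of $G+z\mu_s$ is a product $\bigotimes_{j=1}^dq_{s_j}$, where $q_0$ and $q_1$ are two laws on $\R^2$. One is obtained from the other by shifting each of the two independent coordinates by $\pm az/d$. The $\mathrm{Gamma}(\beta,1)$ density is unimodal, and by Stirling's inequality its maximum is at most $(2\pi(\beta-1))^{-1/2}\le\beta^{-1/2}$. A shift by $x$ thus moves it by at most $|x|/\sqrt\beta$ in total variation. With $q_\pm=(q_0\pm q_1)/2$, we obtain
$$\|q_+\|_1=1,\qquad\qquad\|q_-\|_1\le\min\Big\{1,\frac{2az}{d\sqrt\beta}\Big\}.$$

Expand each factor as $q_{s_j}=q_++(-1)^{s_j}q_-$. The average of the product over $s\in C_i$ is
$$\sum_{y\in C_0^\perp}(-1)^{i\,(y\cdot u)}\bigotimes_{j=1}^d\begin{cases}q_-&\text{if }y_j=1,\\ q_+&\text{if }y_j=0.\end{cases}$$
The term $y=0$ is the same in both models, and every other $y$ has weight at least $r$. Since $|C_0^\perp|=2^{5r}$,
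$$D(z)\le2^{5r}\|q_-\|_1^r\le\Big(\frac{64az}{d\sqrt\beta}\Big)^r.$$
Substituting in \eqref{eq:jumps}, and using $(r-1)!\le r^{r-1}$, $r=d/10$ and $\beta=\alpha_0/(4d)$, we conclude that
$$\tv(P_L,P'_L)\le\frac{\alpha_0}{2r}\Big(\frac{64ar}{d\sqrt\beta}\Big)^r\le\frac{5\alpha_0}{d}\Big(\frac{164\,a^2d}{\alpha_0}\Big)^{d/20}.$$
This proves (iii). \qed

\end{document}
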